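# Social Learning under General Payoff Externalities: How Much of the Past Must Agents See?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian agents act in sequence, and each agent's payoff depends on an unknown state and on the actions of her predecessors. Such externalities can destroy social learning when agents see only the recent past. I determine when limited observability is enough. States and actions are finite, agents share a payoff function, the influence of distant actions fades, and the best action under full information is unique. The externality is otherwise arbitrary.

For every such externality and every signal structure, observing a sufficiently large fixed number of recent actions guarantees exact asymptotic learning if and only if observing the whole history does. The guarantee covers all priors, initial histories and equilibria. It holds exactly when no cascade makes infinitely many mistakes, and in particular under unbounded private beliefs. With two states, unbounded beliefs and an externality from the last $k$ actions, a window of $k+p$ actions suffices, where $p$ is a cycle length of full-information play. This bound is attained for every $k$ and $p$. With three states, the required window cannot be bounded in terms of payoffs alone.

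KEYWORDS: Social Learning, Payoff Externality, Limited Observability, Improvement Principle.
JEL Classification: C72, D62, D83.

## 1 Introduction

Can a society learn the truth if each member sees only a few earlier decisions? Without payoff externalities, and with unbounded private beliefs, one observed predecessor is enough. An agent can secure her predecessor's expected payoff by copying her, and can do better by departing from her after a strong signal. This *improvement principle* is the main tool for studying Bayesian learning in networks.

The principle fails when earlier actions affect payoffs, because the copier faces a different decision problem from the agent she copies. Bandyopadhyay (2013) shows how damaging this can be. In his example, a firm wants to locate beside the previous firm in one state and away from it in the other. With his symmetric signal distribution, a firm that sees one predecessor learns nothing from her, while firms that see two predecessors eventually act correctly.

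This leaves the general question open. For which externalities and signals does a bounded view of the past suffice, and how long must that view be? One might expect long windows to give only approximate learning. Some information is forgotten in every period, and the information gained per period vanishes as mistakes become rare.

I give three answers. They assume finitely many states and actions, a common payoff function, an externality that fades with distance, and a unique best action under full information.

First, a finite window guarantees *exact* learning whenever the full history does (Theorem 4.1). The externality may depend on the state, may make optimal play cycle, and may involve actions outside the window. The only obstacle that no finite window removes is a wrong cascade, which defeats every network.

Second, suppose there are two states, beliefs are unbounded and the externality has finite range. Then a sufficient window can be read off the payoffs, and the formula is sharp (Theorem 4.2).

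Third, no such formula exists with three states. For one fixed externality from the immediate predecessor, any given window leaves society little better than chance under some signal structure with unbounded beliefs (Theorem 4.3).

| Setting, with unbounded beliefs | Sufficient window |
|---|---|
| No externality (Acemoglu et al., 2011; Kartik et al., 2024) | 1 |
| Location example, one signal distribution (Bandyopadhyay, 2013) | 2 |
| Two states, externality of range $k$ (this paper) | $k+p$, sharp |
| Finitely many states, fading externality (this paper) | Finite, but in general depends on the signals |

Section 2 discusses earlier work, Section 3 sets out the model, Section 4 states the results and Section 5 concludes. Appendix A constructs the payoffs used for the lower bounds, and Appendix B contains the proofs.

### 1.1 Some Other Examples

**(A)** Consumers want the better of two services but pay a small congestion cost, proportional to a discounted count of all earlier users. No finite window contains all the actions that affect a consumer's payoff. With unbounded beliefs, a finite window nevertheless gives exact learning.

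**(B)** Farmers choose crops, and the best rotation depends on whether the soil is good or bad. If yields depend on the last $k$ harvests, seeing those harvests need not be enough. With unbounded beliefs, it is enough to see in addition the length of one full rotation.

**(C)** Firms choose among capacity levels after normal signals about several possible levels of demand. Capacity and demand are complements, and costs depend on recent investments. These signals do not give unbounded beliefs, but a finite window still suffices (Corollary 4.1).

## 2 Related Literature

Banerjee (1992) and Bikhchandani et al. (1992) introduced sequential social learning. Smith and Sørensen (2000) identified the role of unbounded beliefs, and Arieli and Mueller-Frank (2021) treated general state spaces. For limited observation, Banerjee and Fudenberg (2004) and Acemoglu et al. (2011) developed the improvement principle.

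The closest general result is due to Kartik et al. (2024). Without externalities, in any network with expanding observations, they show that learning occurs for all priors exactly when every belief at which signals are useless already identifies a correct action. The criterion in Theorem 4.1 reduces to theirs when there is no externality. Lobel and Sadler (2016) show that heterogeneous preferences can break the improvement principle in sparse networks. Drakopoulos et al. (2013) study finite windows with bounded signals.

Among papers with payoff externalities, Eyster et al. (2014) and Arieli (2017) let agents observe the whole history. The former show that congestion can produce cascades in which actions keep switching, and my definition of a cascade allows for this. Song (2015) studies coordination within groups that move simultaneously. Monzón (2019) obtains learning from samples in large anonymous games. In the present model, as in Bandyopadhyay (2013), a single predecessor can change an agent's problem substantially. I know of no earlier general learning theorem for that case under limited observability.

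The proofs use the martingale method and the idea of overturning from Smith and Sørensen (2000). The compactness arguments are in the spirit of Kartik et al. (2024) and Mossel et al. (2020). The new ingredients are a count of broken herds, which replaces the comparison of successive payoffs, and a monotone quantity attached to the cycles of optimal play.

## 3 The Model

The state $\theta$ is drawn from a common prior on a finite set $\Theta$. Agents $n=1,2,\dots$ choose actions $a_n$ from a finite set $A$. Agent $n$ faces the history
$$x_n=(a_{n-1},a_{n-2},\dots)\in X=A^{\mathbb N}.$$
The initial history $x_1=(a_0,a_{-1},\dots)$ is fixed and commonly known.

Agent $n$ observes the identities and actions of the agents in her neighborhood $\Lambda(n)\subseteq\{1,\dots,n-1\}$. Neighborhoods may be random, independently of the state and the signals. In network $N_K$ each agent observes exactly the last $K$ actions. In $N_\infty$ she observes all of them.

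**Definition 3.1.** A network *covers $K$* if $\varepsilon_n\to0$, where $\varepsilon_n$ is the probability that agent $n$ fails to observe at least one of the last $K$ actions.

Such a network may provide arbitrary further observations.

### 3.1 Payoffs and Externality

Agent $n$ receives $u(\theta,x_n,a_n)$, normalized to lie in $[0,1]$. Two assumptions hold throughout.

**(A1) Fading.** Let $\omega(m)$ be the supremum of $|u(\theta,x,a)-u(\theta,x',a)|$ over $\theta$, $a$ and histories $x,x'$ that share their $m$ most recent actions. Then $\omega(m)\to0$.

**(A2) No ties under full information.** For each $\theta$ and $x$, the function $u(\theta,x,\cdot)$ has a unique maximizer $f_\theta(x)$.

Assumption (A1) is continuity in the product topology. Assumption (A2) holds on an open and dense set of continuous payoffs. Since $X$ is compact, the two assumptions give a number $\gamma\in(0,1]$ such that
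$$u(\theta,x,f_\theta(x))-u(\theta,x,a)\ge\gamma\qquad\text{whenever }a\ne f_\theta(x).$$
They also imply that, for some $k\ge1$, every $f_\theta(x_n)$ depends only on the *context* $c_n=(a_{n-1},\dots,a_{n-k})$. Let $\sigma_\theta:A^k\to A^k$ send a context $c$ to the context that results when $f_\theta(c)$ is played.

The externality has *range $k$* if the payoff itself depends on the history only through the last $k$ actions.

### 3.2 Signal Structure and Private Beliefs

Given $\theta$, the private signals $s_n$ are independent with law $F_\theta$. These laws are mutually absolutely continuous.

Private beliefs are *unbounded* if, for each $\theta$ and $\delta>0$, some set of signals $S$ satisfies $F_\theta(S)>0$ and $F_{\theta'}(S)\le\delta F_\theta(S)$ for all $\theta'\neq\theta$. I assume this only where stated.

### 3.3 Equilibrium and Learning

In an equilibrium, each agent maximizes her expected payoff given her predecessors' strategies. Mixing is allowed, and an equilibrium exists by induction on $n$. Agent $n$ *errs* if $a_n\neq f_\theta(x_n)$.

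**Definition 3.2.** *Learning occurs* if $\Pr(n\text{ errs})\to0$. A network *guarantees learning* if learning occurs for every prior (with or without full support), every initial history and every equilibrium.

## 4 Learning with Limited Observability

### 4.1 Cascades

For a belief $\mu$ on $\Theta$, write $u(\mu,x,a)=\sum_\theta\mu(\theta)u(\theta,x,a)$ and
$$V(\mu,x)=\sup_h\sum_\theta\mu(\theta)\int u(\theta,x,h(s))\,F_\theta(ds),$$
where $h$ ranges over measurable rules from signals to actions. The loss from ignoring the signal and playing $a$ is
$$D(\mu,x,a)=V(\mu,x)-u(\mu,x,a)\ge0.$$

**Definition 4.1.** A *cascade* consists of a belief $\mu$, a history $x_1$ and actions $a_1,a_2,\dots$ such that $D(\mu,x_n,a_n)=0$ for every $n\ge 1$. It is *wrong* if, for some $\theta$ with $\mu(\theta)>0$, we have $a_n\ne f_\theta(x_n)$ for infinitely many $n$.

Whether a wrong cascade exists depends only on payoffs and signals.

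### 4.2 Finite Windows and the Full History

**Theorem 4.1.** *Fix a payoff satisfying (A1) and (A2), and a signal structure. The following are equivalent.*

*(a) $N_\infty$ guarantees learning.*

*(b) There is no wrong cascade.*

*(c) There is a finite $K$ such that every network that covers $K$ guarantees learning.*

*If (b) fails, no network guarantees learning. If (b) holds, $K$ can be chosen so that, when all but finitely many agents observe the last $K$ actions for certain, almost surely only finitely many agents err.*

*Proof.* In Appendix B. ∎

To see why learning is exact, call a long periodic run of actions a herd. An agent breaks a herd only if she thinks it is wrong with probability at least $\gamma/2$. Her successors see the break and condition on it. However rare the break was, they therefore face an ordinary learning problem with a new prior.

With a long window, the chance that they then fail to form a correct herd is at most $\gamma/4$, uniformly over that prior. So breaks destroy wrong herds at least twice as often as they create them. Since a herd must be created before it is destroyed, the expected total number of breaks is bounded.

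### 4.3 Two States: A Sharp Window

Suppose the externality has range $k\ge1$ and $\Theta=\{0,1\}$. Let $p_\theta$ be the length of the longest cycle of $\sigma_\theta$, and put $p=\min(p_0,p_1)$.

**Theorem 4.2.** *Consider two states and an externality of range $k$ satisfying (A2).*

*(a) If private beliefs are unbounded, every network that covers $k+p$ guarantees learning.*

*(b) For every $k,p\ge1$, there is such an externality for which learning fails under $N_{k+p-1}$. It fails for every signal structure, full-support prior, initial history and equilibrium. For $p=2^k$, the example needs only four actions.*

*Proof.* In Appendix B. ∎

Each cycle of $\sigma_1$ has a most demanding context, where continuing the cycle requires the highest belief in state 1. Count society as having joined the cycle only once it has passed that context. It then joins at beliefs above one fixed cutoff and leaves at beliefs below the same cutoff. This yields a monotone quantity, provided agents can see whether society has joined.

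All four example payoffs in Appendix A of Bandyopadhyay (2013), including the asymmetric ones, have $k=p=1$. Two observed predecessors therefore suffice for them under every signal structure with unbounded beliefs. By part (b), however, the required window can be exponential in the range.

### 4.4 Three States: The Window Depends on the Signals

**Theorem 4.3.** *There is an externality of range 1 satisfying (A2), with three states and nine actions, and there are signal structures $F^\lambda$, $0<\lambda<1$, with unbounded beliefs, such that the following holds. Every cycle of every $\sigma_\theta$ has length 1. Yet under $N_K$ with $K\lambda\le1/100$, from the uniform prior and a fixed initial history, every equilibrium satisfies*
$$\Pr(a_n=f_\theta(x_n))\le\tfrac13+K\lambda\qquad\text{for all }n.$$

*Proof.* In Appendix B. ∎

In the example there is one market for each state, and news arrives with probability $\lambda$. Good news and bad news about state $j$ both draw society into market $j$, through different entry actions. Once the entry action has left the window, the two kinds of news are pooled and almost cancel. Nothing accumulates when the window is much shorter than the time between news.

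This is the pooling in Bandyopadhyay's location example, occurring after a delay. With two states, Theorem 4.2 shows that rare news cannot have this effect.

### 4.5 Towards More Generalization

**Corollary 4.1.** *Under (A1) and (A2), the statements in Theorem 4.1 hold in each of these cases.*

*(i) Private beliefs are unbounded.*

*(ii) States and actions are real numbers, $u$ has increasing differences in $(\theta,a)$ at every history, and signals are normal with mean $\theta$ and a common variance.*

*In particular, windows that grow without bound, however slowly, guarantee learning in all these environments.*

The externality may also run along a tree. Give each agent a fixed parent among her predecessors, or no parent. Let her history list the actions of her ancestors, nearest first, followed by the initial history.

**Corollary 4.2.** *Assume (A1), (A2) and no wrong cascade. There is a $K$, independent of the tree, with the following property. If the number of ancestors of agent $n$ tends to infinity, and she observes her $K$ nearest ancestors with probability tending to one, then learning is guaranteed.*

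*Proofs.* In Appendix B. ∎

## 5 Conclusion

Under (A1) and (A2), payoff externalities can lengthen the memory that a society needs, but a finite memory suffices whenever the full history guarantees learning. With two states, finite range and unbounded beliefs, payoffs alone bound the required length. With three states, the frequency of news matters as well.

The window in Theorem 4.1 comes from a compactness argument and is not explicit. It remains open which payoffs with three or more states admit a window independent of the signals. Private payoff types, and payoffs that depend on later actions, are also outside the present analysis.

## Appendix A

**A.1 The payoff for Theorem 4.2(b).** An action consists of a clock symbol in $\mathbb Z_p$ and a binary mark. An agent's *phase* is her predecessor's clock symbol plus one. Choose $t\in\{0,\dots,p-1\}$ so that $p$ divides $k+t$.

The payoff is 1 for the prescribed action and 0 for every other action. The prescribed clock symbol is the agent's phase. The prescribed mark is as follows.

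- An agent in phase 0 with no mark among the last $k$ actions is a *decider*. She should mark if and only if $\theta=0$.
- An agent in phase $1,\dots,t$ should mark if and only if her predecessor did.
- No other agent should mark.

For $p=2^k$, binary clock symbols suffice. Fix a de Bruijn cycle, that is, a cyclic binary word of length $2^k$ containing each word of length $k$ exactly once. Let the phase be the position in this cycle of the last $k$ clock symbols, and prescribe the next symbol of the cycle.

**A.2 The environment for Theorem 4.3.** Let $\Theta=\{1,2,3\}$ and $A=\Theta\times\{+,0,-\}$. Call the first coordinate of an action its *market*. Suppose the predecessor is in market $i$, and let $j,l$ be the other two indices, in either order. Before normalization to $[0,1]$, payoffs are:

| Action | $\theta=i$ | $\theta=j$ | $\theta=l$ |
|---|---|---|---|
| $(i,0)$, called *staying* | 0 | 0 | 0 |
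| $(j,+)$ | −5 | 4 | −8 |
| $(l,-)$ | −1 | 2 | −10 |
| $(i,+)$, $(i,-)$, $(j,0)$ | −1 | −1 | −1 |

Every action in the initial history is $(1,0)$.

Under $F^\lambda$, the signal is blank with probability $1-\lambda$. Otherwise the agent is *informed*. She then draws an index $j$ uniformly from $\Theta$ and an error rate $\kappa$ uniformly from $(0,0.01)$. She observes both, together with an answer to the question "is $\theta=j$?" that is false with probability $\kappa$. I say that she *tests* $j$. These laws are mutually absolutely continuous, and they give unbounded beliefs because $\kappa$ can be arbitrarily small.

## Appendix B

### Proof of Theorem 4.1

Since $N_\infty$ covers every $K$, (c) implies (a).

Suppose there is a wrong cascade, and take its $\mu$ and $x_1$ as the prior and the initial history. If the predecessors of $n$ follow the cascade regardless of their signals, she knows $x_n$ and learns nothing from them. Since $D(\mu,x_n,a_n)=0$, it is optimal for her to follow it too. In every network this gives an equilibrium in which infinitely many agents err with probability at least $\mu(\theta)>0$. Hence (a) implies (b), and no network guarantees learning when (b) fails.

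From now on assume (b). Let $\|\cdot\|$ be the $\ell^1$ norm. If $x$ and $x'$ share their last $m$ actions, then
$$|D(\mu,x,a)-D(\mu',x',a)|\le2\|\mu-\mu'\|+2\omega(m).\tag{1}$$

A *stretch* is a set of consecutive agents. It is *$g$-faulty* if it has at least $g$ members and every $g$ consecutive members include one who errs.

**Lemma B.1.** *For each $\delta>0$ and $g\ge1$ there is an $L\ge g$ with the following property. If $\mu(\theta)\ge\delta$, and actions $a_1,\dots,a_L$ following some history $x_1$ are $g$-faulty in state $\theta$, then $D(\mu,x_j,a_j)>1/L$ for some $j\le L$.*

*Proof.* Otherwise there is a counterexample for every $L\ge g$. Pass to a subsequence along which $\theta$ is constant and $\mu$, $x_1$ and every $a_j$ converge. By (1), the limit is a cascade with $\mu(\theta)\ge\delta$. Since $f_\theta$ depends on finitely many actions, the limit has a mistake among every $g$ consecutive actions. This contradicts (b). ∎

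I next isolate the two properties of equilibrium that the proof needs. Write $W_n=(a_{n-1},\dots,a_{n-K})$. A probability law on $\Theta\times A^{\mathbb Z}$ is *$K$-rational at date $n$* if
$$\mathbb E\,u(\theta,x_n,a_n)\ge\mathbb E\,u(\theta,x_n,b(W_n,a_n))\tag{R1}$$
for every function $b$ with values in $A$, and
$$\mathbb E[u(\theta,x_n,a_n);E]\ge\mathbb E\Big[\int u(\theta,x_n,h(s))\,F_\theta(ds);E\Big]\tag{R2}$$
for every rule $h$ and every event $E$ determined by $W_n$.

The following lemma says that learning restarts after any recently observed event, however unlikely that event is. It is essential that $M$ does not depend on $T$.

**Lemma B.2.** *For each $\eta>0$ and $g\ge1$ there are integers $M=M(\eta,g)\ge g$ and $m(\eta,g)$ with the following property. Let $m\ge m(\eta,g)$, $T\ge1$ and $K\ge m+T$. Suppose a law is $K$-rational at dates $n,\dots,n+T-1$, and $E$ is determined by $a_{n-m},\dots,a_{n-1}$. Then*
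$$\Pr\big(E,\ \text{agents }n,\dots,n+T-1\text{ contain a }g\text{-faulty stretch of length }M\big)\le\eta\Pr(E).$$

*Proof.* Put $\delta=\eta/(2|\Theta|)$ and take $L$ from Lemma B.1. Choose $m(\eta,g)$ so that $6\omega(m(\eta,g))\le1/(2L)$. Let $M=\nu L$, where $\nu$ is an integer with $\nu\ge72|\Theta|L^3/\eta$. Assume $\Pr(E)>0$ and write $\omega=\omega(m)$.

For $n\le j\le n+T$, let $\mathcal G_j$ be generated by $a_{n-m},\dots,a_{j-1}$, and let $\mu_j=\Pr(\theta\in\cdot\mid\mathcal G_j)$. For $j<n+T$, events in $\mathcal G_j$ are determined by $W_j$. For these $j$ define
$$\Delta_j=\|\mu_{j+1}-\mu_j\|,\qquad \xi_j=2\Delta_j+\mathbb E[\Delta_j\mid\mathcal G_j].$$
Conditional on $E\in\mathcal G_n$, the beliefs $\mu_j$ form a martingale. Orthogonality of its increments gives $\mathbb E[\sum_j\Delta_j^2\mid E]\le|\Theta|$. By the Jensen and Minkowski inequalities,
$$\mathbb E\Big[\sum_j\xi_j^2\ \Big|\ E\Big]\le9|\Theta|.\tag{2}$$

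Let $\hat x_j$ keep the last $m$ actions of $x_j$ and replace the others by a fixed action. It is $\mathcal G_j$-measurable. Put $U_j(\mu)=\max_a u(\mu,\hat x_j,a)$.

Applying (R1) on each atom of $\mathcal G_{j+1}$ gives $u(\mu_{j+1},\hat x_j,a_j)\ge U_j(\mu_{j+1})-2\omega$. Therefore
$$u(\mu_j,\hat x_j,a_j)\ge U_j(\mu_j)-2\Delta_j-2\omega.$$
Applying (R2) on each atom of $\mathcal G_j$ gives
$$V(\mu_j,\hat x_j)\le\mathbb E[u(\mu_{j+1},\hat x_j,a_j)\mid\mathcal G_j]+2\omega\le U_j(\mu_j)+\mathbb E[\Delta_j\mid\mathcal G_j]+2\omega.$$
Subtracting and using (1), we obtain almost surely
$$D(\mu_j,x_j,a_j)\le\xi_j+6\omega\le\xi_j+\frac1{2L}.\tag{3}$$

For each state $\vartheta$, stop the martingale when $\mu_j(\vartheta)$ first falls below $\delta$. Given $E$, the probability that this happens and $\theta=\vartheta$ is at most $\delta$. So, outside an event of conditional probability at most $\eta/2$, the true state satisfies $\mu_j(\theta)\ge\delta$ for all $j$.

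On such a path, consider a $g$-faulty stretch $I$ of length $L$ that starts at $i$. Lemma B.1, (1) and (3) give a $j\in I$ with
$$\frac1L<D(\mu_i,x_j,a_j)\le2\sum_{l=i}^{j-1}\Delta_l+\xi_j+\frac1{2L}\le\sum_{l\in I}\xi_l+\frac1{2L}.$$
By Cauchy–Schwarz, $\sum_{l\in I}\xi_l^2>1/(4L^3)$. A $g$-faulty stretch of length $M$ splits into $\nu$ such stretches, so it forces $\sum_j\xi_j^2>\nu/(4L^3)$. By (2) and Markov's inequality, this has conditional probability at most $\eta/2$. ∎

**Lemma B.3.** *There is a $K$ such that:*

*(i) under a law that is $K$-rational at all sufficiently large dates, almost surely only finitely many agents $n\geq1$ err;*

*(ii) under a law that is $K$-rational at every date in $\mathbb Z$, almost surely no agent errs.*

*Proof.* Put $\eta=\gamma/8$ and $\ell=(|A|^k)!$. Then choose, in order,
$$M_1=M(\eta,\ell),\qquad J=M_1+k,\qquad g=J+2\ell,\qquad T=M(\eta,g),$$
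$$m=\max\{m(\eta,\ell),\,m(\eta,g),\,J+\ell+1\},\qquad K=m+T.$$
In case (i), all dates below are taken large enough for $K$-rationality to hold.

*Step 1: herds.* Let $H_n$ be the event that $a_j=a_{j-\ell}$ for all $j\in[n-J,n-1]$, and call this a *herd* at $n$. The herd is *wrong* if one of the last $\ell$ agents erred, and *right* otherwise. A *break* at $n$ is the event
$$B_n=H_n\cap\{a_n\ne a_{n-\ell}\}=H_n\setminus H_{n+1}.$$

On $H_n$ we have $c_j=c_{j-\ell}$ for $j\in[n-M_1,n]$. This has three consequences.

- If the herd is right, then $a_{n-\ell}=f_\theta(x_n)$.
- If the herd is wrong, the last $M_1$ agents form an $\ell$-faulty stretch.
- A herd remains right, or remains wrong, until it is broken.

Moreover, $g$ consecutive correct actions end in a herd. Indeed, within $|A|^k\le\ell$ steps the iterates of $\sigma_\theta$ enter a cycle, and the length of that cycle divides $\ell$.

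*Step 2: a break often ends a wrong herd.* Apply (R1) to the deviation that plays $a_{n-\ell}$ on $B_n$ and $a_n$ elsewhere. On $B_n$ it gains at least $\gamma$ if the herd is right, and loses at most 1 otherwise. Hence
$$\Pr(B_n,\ \text{the herd at }n\text{ is wrong})\ge\frac{\gamma}{1+\gamma}\Pr(B_n)\ge\frac\gamma2\Pr(B_n).\tag{4}$$

*Step 3: a break rarely leads to a wrong herd.* Let $Q_n$ be the event that agents $n,\dots,n+T-1$ either contain an $\ell$-faulty stretch of length $M_1$ or form a $g$-faulty stretch. Two applications of Lemma B.2 give
$$\Pr(E\cap Q_n)\le\frac\gamma4\Pr(E)\tag{5}$$
for every $E$ determined by $a_{n-m},\dots,a_{n-1}$. Outside $Q_n$, some $g$ consecutive agents among these $T$ are correct, so there is a herd at some date in $(n,n+T]$.

Suppose $B_n$ occurs and $Q_{n+1}$ does not. There is no herd at dates $n+1,\dots,n+J$, so the next herd appears at a date $n'\in[n+J+1,n+T+1]$. The $M_1$ agents before $n'$ lie in $[n+1,n+T]$ and thus do not form an $\ell$-faulty stretch. That herd is therefore right.

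*Step 4: counting breaks.* Let $C_i$ be the event that there is a break at or after date $i$ and that the first such break ends a wrong herd. By Step 3, a later break can end a wrong herd only if the preceding break, at date $n$ say, was followed by $Q_{n+1}$. Using (4), and (5) at date $n+1$ with $E=B_n$, we get for all $i'\ge i$
$$\frac\gamma2\sum_{n=i}^{i'}\Pr(B_n)\le\Pr(C_i)+\sum_{n=i}^{i'}\Pr(B_n\cap Q_{n+1})\le\Pr(C_i)+\frac\gamma4\sum_{n=i}^{i'}\Pr(B_n).$$
Thus
$$\sum_{n\ge i}\Pr(B_n)\le\frac4\gamma\Pr(C_i)\le\frac4\gamma.\tag{6}$$
Almost surely there are finitely many breaks after date $i$ in case (i), and finitely many in all of $\mathbb Z$ in case (ii).

*Step 5: limiting play is correct.* In this step, let $n\to+\infty$ in case (i) and $n\to-\infty$ in case (ii). On an interval without breaks the indicator of $H_n$ is monotone. It is therefore almost surely eventually constant. Let $z$ be the probability that its limit is 0. By (5),
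$$\Pr(H_n^c\cap H_{n+1}^c\cap\dots\cap H_{n+T}^c)\le\frac\gamma4\Pr(H_n^c).$$
Taking limits gives $z\le\gamma z/4$, so $z=0$. Play therefore eventually agrees with a random $\ell$-periodic sequence $Y\in A^{\mathbb Z}$.

There are finitely many such sequences. Fix $y$ with $\Pr(Y=y)>0$, and let $\mu=\Pr(\theta\in\cdot\mid Y=y)$. Put
$$E_n=\{a_j=y_j\text{ for }n-\ell\le j<n\}.$$
The indicator of $E_n$ converges almost surely to that of $\{Y=y\}$. Along dates $n\equiv r\pmod\ell$, on $\{Y=y\}$, we have $a_n\to y_r$ and $x_n\to(y_{r-1},y_{r-2},\dots)$. Apply (R2) to $E_n$ and use dominated convergence. This gives
$$D\big(\mu,(y_{r-1},y_{r-2},\dots),y_r\big)=0\qquad\text{for every }r.$$
So $\mu$ and $y$ form a cascade. By periodicity, any mistake in it would recur forever. By (b), it has no mistake in any state with $\mu(\theta)>0$. Hence $Y$ is almost surely correct in the true state. This proves (i).

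*Step 6.* In case (ii), Step 5 shows that almost surely there is a right herd at all sufficiently early dates. Hence $\Pr(C_i)\to0$ as $i\to-\infty$. By (6), breaks have probability zero. Play equals $Y$ at every date, and no agent errs. ∎

*Completion of the proof.* Take $K$ from Lemma B.3 and an equilibrium on a network that covers $K$. Together with the initial history, it defines a law on $\Theta\times A^{\mathbb Z}$. Whenever agent $n$ sees $W_n$, she can carry out the deviations in (R1) and (R2). For (R2), note that her signal is independent of $x_n$ given $\theta$. Both inequalities therefore hold at each $n\ge1$ up to an error of at most $\varepsilon_n$.

Suppose $\Pr(n_i\text{ errs})\ge\alpha>0$ along some sequence $n_i\to\infty$. Shift the law so that agent $n_i$ has date 0. Since $\Theta\times A^{\mathbb Z}$ is a compact metric space, a subsequence of the shifted laws converges weakly. The integrands in (R1) and (R2) are continuous, so the limit is $K$-rational at every date.

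The event that agent 0 errs depends on finitely many coordinates, so it has limit probability at least $\alpha$. This contradicts Lemma B.3(ii) and proves (c). If $\varepsilon_n=0$ for all large $n$, Lemma B.3(i) gives the last assertion of the theorem. ∎

### Proof of Theorem 4.2

**Part (a).** Relabel the states so that $p=p_1$, and put $K=k+p$. Let $q(c)<1$ be the lowest probability of state 1 at which $f_1(c)$ is optimal in context $c$. Above $q(c)$ it is uniquely optimal. Also, $q(c)=0$ exactly when $f_0(c)=f_1(c)$, and that action is then uniquely optimal at every belief.

Let $r_n$ be the probability of state 1 given $W_n$ and all of agent $n$'s information, including any private randomization. Outside an event of probability $\varepsilon_n$, she observes $W_n$ and $r_n$ is her posterior.

Unbounded beliefs are used as follows. If $\Pr(\theta=1,W_n=w)\ge\alpha>0$ and $q<1$, then
$$\mathbb E[(r_n-q)^+;W_n=w]\ge\mathbb E[\theta-q;\,W_n=w,\,s_n\in S]\ge(1-q)\alpha F_1(S)-F_0(S)>0\tag{7}$$
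for a set $S$ that depends only on $\alpha$ and $q$. Symmetrically, if $\Pr(\theta=0,W_n=w)\ge\alpha$ and $q>0$, then $\mathbb E[(q-r_n)^+;W_n=w]$ is bounded away from zero.

*The monotone quantity.* On each cycle $Z$ of $\sigma_1$, choose a context $c_Z$ that maximizes $q$, and put $q_Z=q(c_Z)$. Let $R_n^Z$ be the event that, for some $d\in\{1,\dots,|Z|\}$, we have $c_{n-d}=c_Z$ and agents $n-d,\dots,n-1$ all followed $f_1$.

This event is determined by $W_n$ and implies $c_n\in Z$. The events for different cycles are therefore disjoint. Let $R_n$ be their union. The definition gives
$$R_{n+1}^Z=\big(R_n^Z\cup\{c_n=c_Z\}\big)\cap\{a_n=f_1(c_n)\}.\tag{8}$$
Define
$$\Psi_n=\sum_Z\frac{\mathbb E[\theta-q_Z;R_n^Z]}{1-q_Z}=\Pr(\theta=1,R_n)-\sum_Z\frac{q_Z}{1-q_Z}\Pr(\theta=0,R_n^Z).$$
Clearly $\Psi_n\le\Pr(\theta=1)$. By (8), the numerator for $Z$ changes between $n$ and $n+1$ by
$$\mathbb E[r_n-q_Z;\ (R_n^Z)^c,\ c_n=c_Z,\ a_n=f_1(c_n)]+\mathbb E[q_Z-r_n;\ R_n^Z,\ a_n\ne f_1(c_n)].$$
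Optimality, together with $q(c)\le q_Z$ on $Z$, now gives
$$\Psi_{n+1}-\Psi_n\ge\Gamma_n-O(\varepsilon_n),\tag{9}$$
where
$$\Gamma_n=\sum_Z\Big(\mathbb E[(r_n-q_Z)^+;(R_n^Z)^c,\,c_n=c_Z]+\mathbb E[(q(c_n)-r_n)^+;R_n^Z]\Big)\ge0.$$

*Its limit.* Put $\psi=\liminf\Psi_n$ and $G=|A|^k$. Choose $n_i\to\infty$ with $\Psi_{n_i+G}\to\psi$. By (9) and the definition of $\psi$, we have $\Psi_{n_i+j}\to\psi$ for $0\le j\le G$. Hence
$$\Gamma_{n_i+j}\to0\qquad\text{for }0\le j<G.\tag{10}$$
Call a window value $w$ *persistent in state $\vartheta$ at step $j$* if $\Pr(\theta=\vartheta,W_{n_i+j}=w)$ does not tend to zero as $i\to\infty$.

Suppose a window outside $R$ is persistent in state 1 at step 0, and let $c$ be its context. We have
$$\Pr(\theta=1,W_n=w,r_n>q(c))\ge\mathbb E[(r_n-q(c))^+;W_n=w].$$
So, by (7), the window obtained by playing $f_1(c)$ is persistent in state 1 at the next step. Repeat until the context first equals some $c_Z$, which takes fewer than $G$ steps. By (8), this window is still outside $R$. Then (7) contradicts (10). Thus $\Pr(\theta=1,R_{n_i}^c)\to0$.

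Suppose next that $q_Z>0$ and that a window in $R^Z$ is persistent in state 0 at step 0. While its context has $q(c)=0$, an agent who sees the window plays $f_1(c)$. The next window then lies in $R^Z$ and is persistent in state 0. In fewer than $G$ steps we reach a context with $q(c)>0$, where the symmetric form of (7) contradicts (10). Thus $\Pr(\theta=0,R_{n_i}^Z)\to0$.

It follows that $\psi=\Pr(\theta=1)$, so $\Psi_n\to\Pr(\theta=1)$. By the formula for $\Psi_n$, the two limits just proved hold along the full sequence.

Finally, consider the rule that follows $f_1$ on $R_n$ and $f_0$ elsewhere. It errs only if $\theta=1$ outside $R_n$, or $\theta=0$ on some $R_n^Z$ with $q_Z>0$. Agent $n$ can use this rule whenever she sees $W_n$. Comparing expected losses gives
$$\gamma\Pr(n\text{ errs})\le\Pr(\text{the rule errs})+\varepsilon_n\to0.$$

**Part (b).** Use the payoff in A.1. Under $\sigma_1$ marks disappear, so its only cycle has length $p$. Every cycle of $\sigma_0$ has length divisible by $p$. Hence $\min(p_0,p_1)=p$.

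Under $N_{k+p-1}$ every agent sees her context. Everyone therefore plays the prescribed clock symbol, and everyone except possibly the deciders plays the prescribed mark. After an initial period, marks occur only in runs $n,\dots,n+t$ started by a decider $n$. The next decider is then $n+t+k+p$, whose window begins at $n+t+1$. So each sufficiently late decider sees a predetermined window with no marks.

Let $E_n$ be the event that $n$ is a decider. On $E_n$ her action depends only on her signal and her randomization, so
$$\Pr(n\text{ errs})\ge\big(1-d_{TV}(F_0,F_1)\big)\min_{\vartheta}\Pr(\theta=\vartheta,E_n).\tag{11}$$
The first factor is positive by mutual absolute continuity.

Suppose learning occurs. In state 1, a late phase-0 agent fails to be a decider only if one of her last $k+t$ predecessors erred. Hence $\Pr(\theta=1,E_n)\to\Pr(\theta=1)$ along phase-0 dates.

On every path, any $(k+t+p)/p$ consecutive late phase-0 agents include a decider. Hence $\Pr(\theta=0,E_n)\ge\Pr(\theta=0)\,p/(k+t+p)$ at infinitely many phase-0 dates. By (11), this contradicts learning. ∎

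### Proof of Theorem 4.3

Use the environment in A.2. In state $\theta$, the unique correct action is $(\theta,0)$ if the predecessor is in market $\theta$, and $(\theta,+)$ otherwise. So (A2) holds and all cycles have length 1.

Actions in the last row of the table are dominated by staying and are never played. In particular, $(i,0)$ is played only after an action in market $i$. All beliefs that arise have full support.

*Step 1: a belief that prompts entry to a market also supports staying there.* In market $i$, at belief $\mu$, put $e=\mu_j-\mu_l-\frac13$. The expected payoffs of $(j,+)$ and $(l,-)$ are
$$6e-3\mu_i\qquad\text{and}\qquad6e+3\mu_i-2.$$
If either is nonnegative, then $e\ge0$. This is immediate except for $(l,-)$ with $\mu_i>\frac23$, and in that case its payoff is at most $2\mu_j-\mu_i<0$. Applying this to both orders of $j$ and $l$,
$$|\mu_j-\mu_l|<\tfrac13\ \Longrightarrow\ \text{staying in market }i\text{ is strictly optimal}.\tag{12}$$

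If $(j,+)$ is optimal, then $e\ge0$, which forces $\mu_l\le\frac13$. Comparison with $(l,-)$ gives $\mu_i\le\frac13$. By full support, $|\mu_i-\mu_l|<\frac13$.

If $(l,-)$ is optimal, then $\mu_j\ge\frac13$ and $\mu_i\ge\frac13$. By full support, $|\mu_i-\mu_j|<\frac13$.

In both cases, (12) shows that staying in the new market is strictly optimal at $\mu$.

*Step 2: uninformed agents always stay.* I show by induction that staying is strictly optimal at the social belief $\Pr(\theta\in\cdot\mid W_n)$. This holds at the uniform prior.

The social belief of $n+1$ at a window $w$ is the average of the posteriors of $n$ over the event $\{W_{n+1}=w\}$. If $n$ changed market, Step 1 shows that all these posteriors make staying in the new market strictly optimal. If $n$ stayed, all of them make staying weakly optimal. In that case the event includes blank signals with positive probability, and for these the preference is strict by induction. Since payoffs are linear in beliefs, staying is strictly optimal at the average.

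*Step 3: response to news.* Call a social belief *balanced* if the ratio of any two of its coordinates is at most 1.1. Consider an informed agent with a balanced belief whose predecessor is in market $i$.

- If she tests $i$, the ratio $\mu_j/\mu_l$ is unchanged. By (12), she stays.
- If she tests $j\ne i$ and hears "yes", then $\mu_j>0.97$. The action $(j,+)$ pays more than 3, and every other action pays at most 2.
- If she tests $l\ne i$ and hears "no", then $\mu_l<0.01$ and $\mu_i,\mu_j\in[0.47,0.53]$. The action $(l,-)$ pays more than $0.3$, and every other action pays at most 0.

So she ends in the market she tested, whatever the answer.

*Step 4: quiet windows are balanced.* Call a window *quiet* if it consists of $K$ copies of some $(i,0)$. I show by induction on $n$ that every quiet window of positive probability gives a balanced social belief.

Call an informed agent *isolated* if none of her last $K$ predecessors is informed. By Step 2, she sees a quiet window. If she precedes $n$, the induction hypothesis and Step 3 show that she ends in the market she tested.

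For $t<n$, let $\pi_i(t)$ be the probability that the last informed agent up to date $t$ tested $i$. Count the case of no informed agent as $i=1$. This probability does not depend on the state. The probability that some agent up to $t$ is informed is at most $3\pi_i(t)$. Given the date and test of the last informed agent, she is isolated with probability at least $1-K\lambda$. Therefore, in every state,
$$(1-K\lambda)\,\pi_i(t)\le\Pr(a_t\text{ is in market }i\mid\theta)\le(1+3K\lambda)\,\pi_i(t).\tag{13}$$

Take $t=n-K-1$. For $W_n$ to be quiet in market $i$, it is necessary that $a_t$ be in market $i$. It is sufficient that, in addition, none of the following $K$ agents be informed. Hence, in every state,
$$(1-K\lambda)^2\pi_i(t)\le\Pr(W_n\text{ is quiet in market }i\mid\theta)\le(1+3K\lambda)\,\pi_i(t).$$
Since $K\lambda\le0.01$, likelihood ratios between states are at most $1.03/0.99^2<1.1$. The prior is uniform, so this completes the induction.

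A correct action is always in market $\theta$. Applying (13), which now holds at every date, gives
$$\Pr(a_n=f_\theta(x_n))\le\frac13\sum_i(1+3K\lambda)\,\pi_i(n)=\frac13+K\lambda.\qquad∎$$

### Proof of Corollary 4.1

It suffices to show that $D(\mu,x,a)>0$ whenever $\mu(\theta)>0$ and $a\ne f_\theta(x)$. Consider the rule that plays $f_\theta(x)$ on a set $S$ of signals and $a$ elsewhere.

In case (i), take $S$ from the definition of unbounded beliefs. The rule gains at least $F_\theta(S)(\gamma\mu(\theta)-\delta)$ over $a$, which is positive for small $\delta$.

In case (ii), suppose $f_\theta(x)>a$; the other case is symmetric. Switching to $f_\theta(x)$ gains at least $\gamma$ in every state $\theta'\ge\theta$. For $S=(z,\infty)$ and each $\theta'<\theta$, the ratio $F_{\theta'}(S)/F_\theta(S)$ tends to zero as $z\to\infty$. The rule is therefore profitable for large $z$.

Windows that grow without bound cover every $K$, which gives the last assertion. ∎

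### Proof of Corollary 4.2

Take $K$ from Lemma B.3, and suppose $\Pr(n_i\text{ errs})\ge\alpha>0$ along $n_i\to\infty$. Place $n_i$ at date 0, preceded by her ancestors and then the initial history. At positive dates, append fictitious agents who receive fresh signals, observe the last $K$ actions and optimize.

At each fixed date, the resulting laws satisfy (R1) and (R2) up to an error that vanishes as $i\to\infty$. This is because the ancestor of $n_i$ at any fixed distance has an index tending to infinity. Any weak limit point is thus $K$-rational at every date, and under it agent 0 errs with probability at least $\alpha$. This contradicts Lemma B.3(ii). ∎
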